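# EXACT MAP UPDATES IN BINARY SUBMODULAR MODELS OF ANY TREEWIDTH, WITH APPLICATIONS TO GRAPH CUTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When a graphical model is edited repeatedly, one would like to pay for the changes to its maximum *a posteriori* (MAP) configuration rather than for its size. Existing guarantees of this kind are exponential in the treewidth. We give one for arbitrary graphs, assuming binary variables, submodular factors of bounded arity, and polynomially bounded integer energies. For a model of size $W$ and edits of total size $L$, our deterministic algorithm maintains an exact MAP configuration in total time $(W+L+R)W^{o(1)}$. Here $R$ is the degree-weighted number of MAP changes, maximized over a fixed bias added to all variables; a factor edit is counted as if its variables were clamped and then released. Under the Orthogonal Vectors conjecture, the bias cannot be dropped.

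We give two applications. Online monotone changes to the unary terms take almost-linear total time, as does maintaining the size of a maximum bipartite matching under one-sided vertex arrivals. For $n$ variables of degree $n^{o(1)}$, energy terms in $[-1,1]$, and edits independent of the noise, Gaussian unary noise of standard deviation $\sigma\in[n^{-1/2},1]$ gives expected amortized time $n^{1/2+o(1)}/\sigma$. This is optimal, up to the factor $n^{o(1)}$, for algorithms that store the configuration explicitly.

**Index Terms**— MAP configuration, model updates, submodular energies, dynamic graph cuts, smoothed analysis

## 1. INTRODUCTION

MAP problems seldom come one at a time. A user corrects a segmentation, a measurement arrives, or an interaction is revised, and the optimum is needed again. Usually few variables change value. The aim of adaptive inference is to find them in time comparable to their number.

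Acar, Ihler, Mettu and Sümer [1] achieved this with cluster trees, which find $m$ changes among $n$ variables in roughly $m\log(n/m)$ time. The hidden constant, there and in later work on dynamic decompositions [2, 3], is at least exponential in the treewidth. This excludes, for example, image grids. On such graphs the standard tractable models are the submodular ones [4], which can be solved from scratch in almost-linear time [5, 6]. Dynamic graph cuts [7] reuse the previous flow and are fast in experiments, but we know of no bound on their time in terms of MAP changes. The almost-linear incremental flow algorithm of [9], which builds on [8], approximates the optimum or detects when it passes one threshold. Exact dynamic flow is conditionally hard in general [10, 11].

We show that for binary submodular models, few changes do imply fast updates, provided the changes are counted robustly. Replay the edits with a fixed bias $\lambda$ towards the value 1 at every variable, and let $R_\lambda$ count the MAP changes in the replay (Sec. 2). Up to a subpolynomial factor, our running time is the input size plus $\max_\lambda R_\lambda$ (Sec. 3). The treewidth plays no role, and the amortized time of an update is never more than almost linear. Any bound on the number of changes that survives a bias thus becomes a bound on running time.

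We use this in two settings (Sec. 4). The first is the monotone parametric cut problem of Gallo, Grigoriadis and Tarjan [12], which we solve online in almost-linear total time for polynomially bounded integer capacities. We also maintain the maximum matching size of a bipartite graph with $N$ vertices and $M$ edges, under arrivals on one side, in total time $(N+M)^{1+o(1)}$. The best earlier bound we know for sparse graphs is $O(M\sqrt N)$ [13], by an algorithm that also maintains the matching itself. In the second setting the unary terms are noisy, and the expected update time at bounded degree and constant noise drops from linear to $n^{1/2+o(1)}$.

Several ingredients are borrowed. Fujishige [14] related biased minimizers to separable convex optimization, and related balanced loads were used to analyze online matching in [15]. We minimize a barrier potential by minimum-ratio cycles, following [5, 8, 9]. We treat factors through exchange capacities, as in [6], and use region growing [16]. What we add is a potential that locates, with constant relative accuracy, the bias at which each variable flips, and an argument charging its maintenance to MAP changes. Our bounds are amortized and theoretical; the subpolynomial factor inherited from [9] is large.

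## 2. BACKGROUND

Let $V$ be a set of $n$ binary variables. We identify a configuration with the set $S$ of variables equal to 1. Its energy, or negative log-probability up to a constant, is

$$E(S)=\sum_{v\in S}h_v+\sum_a F_a(S\cap V_a).$$

Factor $a$ is a table on a scope $V_a$ with $2\le |V_a|\le r$, where $r$ is a constant. We assume that $F_a(\emptyset)=0$ and that $F_a$ is *submodular*:

$$F_a(A\cap A')+F_a(A\cup A')\le F_a(A)+F_a(A').$$

For example, an arc $u\to v$ of capacity $c\ge0$ is the factor $c\cdot\mathbf 1[u\in S,\ v\notin S]$. If $h_v$ is the capacity from $v$ to a sink minus the capacity from a source to $v$, such a model is a minimum cut problem.

Each variable has a fixed positive integer weight $w_v$ that bounds the number of factors containing it at any time. Write $w(S)=\sum_{v\in S}w_v$, and call $W=w(V)$ the size of the model.

For real $\lambda$, let $S_\lambda$ be the smallest minimizer of $E(S)-\lambda w(S)$. It exists because minimizers are closed under intersection. The MAP configuration we maintain is $S_0$. We often use *monotonicity* [17]: raising unary terms can only shrink the smallest minimizer. In particular, $S_\lambda$ grows with $\lambda$. Clamping a variable is the limiting case of raising or lowering its unary term.

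We allow two kinds of update. Primes refer to the updated model.

- A *unary update* gives one $h_v$ any new value. Its size is 1, and its change count is $m_\lambda=w(S_\lambda\triangle S'_\lambda)$.
- A *structural update* names a set $P\subseteq V$, deletes some factors, and inserts others. Each of these factors must vanish on sets disjoint from $P$, which is automatic when $P$ contains its scope. The size is $|P|$ plus the number of these factors. Let $S^P_\lambda$ be the smallest minimizer with $P$ clamped to 0; it is the same before and after the update. The change count is $m_\lambda=w(S_\lambda\setminus S^P_\lambda)+w(S'_\lambda\setminus S^P_\lambda)$.

For a sequence of updates, $L$ is the sum of the sizes and $R_\lambda$ is the sum of the counts $m_\lambda$. Arithmetic operations have unit cost.

We need one data structure: the fully dynamic minimum-ratio cycle solver of Chen, Kyng, Liu, Meierhans and Probst Gutenberg, including its flow tracking. A *circulation* $\chi$ assigns signed flows to oriented edges and conserves flow at every node. Write $\|\chi\|_\ell=\sum_e\ell_e|\chi_e|$.

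**Theorem A [9].** *Consider a multigraph with $O(W)$ nodes and edges. Edges have gradients $\tilde g_e$ and lengths $\tilde\ell_e>0$, with $|\tilde g_e|,\tilde\ell_e,1/\tilde\ell_e\le W^{O(1)}$. There are a number $1\le\kappa\le W^{o(1)}$ and a deterministic data structure, with parameters $q,\alpha=W^{-o(1)}$, that tracks the net flow $f_e$ sent through each edge since its insertion. After $W^{1+o(1)}$ initialization time, it supports these operations in amortized time $W^{o(1)}$.*

1. *Insert an edge, or delete an edge and return $f_e$.*
2. *Step: either certify that $\tilde g\cdot\chi\ge-\kappa q\|\chi\|_{\tilde\ell}$ for all circulations $\chi$, or send a circulation with $\|\chi\|_{\tilde\ell}\le\alpha$ and $\tilde g\cdot\chi\le-q\alpha$. In the second case, list a set of edges containing every $e$ with $\tilde\ell_e|f_e|>\alpha$.*

*If listed edges are deleted before the next Step, the lists have amortized length $W^{o(1)}$.*

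## 3. UPDATING MAP CONFIGURATIONS ON ARBITRARY GRAPHS

We keep messages from factors to variables close to the minimum of a convex potential. Each update is split into small moves. A move takes little amortized time to repair, and nearly every move can be charged to MAP changes at some bias.

**Theorem 1.** *Consider a binary model with submodular factors of bounded arity. Suppose that all unary terms and table entries are, at all times, integers of absolute value at most $U=W^{O(1)}$. A deterministic online algorithm maintains $S_0$ and $E(S_0)$ explicitly under unary and structural updates. Its total time, including initialization, is*

$$\Big(W+L+\int R_\lambda\,d\mu(\lambda)\Big)W^{o(1)}\ \le\ \big(W+L+\max_\lambda R_\lambda\big)W^{o(1)},$$

*where $\mu$ is a probability distribution depending only on $W$ and $U$.*

The algorithm need not know any $R_\lambda$, and updates may depend on its earlier outputs.

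### 3.1. Centered Messages and MAP Configurations

First replace $E(S)$ by $8W\,E(S)+4w(S)$. Bias $\lambda$ in the new model is bias $(\lambda-4)/(8W)$ in the old one, so this only reparametrizes $S_\lambda$ and $R_\lambda$. The old energies are integers, so an old bias in $(-1/W,0]$ does not alter the smallest minimizer. In the new model, which we use through Sec. 3.3, the required configuration is therefore

$$S_{-2}=S_0=S_2. \tag{1}$$

Set $\eta=1/(8r)$. Factor $a$ sends a real message $z_{a,v}$ to each $v\in V_a$. Write $z_a(A)=\sum_{v\in A}z_{a,v}$. The messages are *feasible* if $z_a(V_a)=F_a(V_a)$ for every $a$ and all the *slacks*

$$s_a(A)=F_a(A)-z_a(A)+\eta,\qquad \emptyset\ne A\subsetneq V_a,$$

are positive. With $s_a(\emptyset)=s_a(V_a)=0$, the function $s_a$ is then nonnegative and submodular.

Feasible messages exist. Order $V_a$, and let $z_{a,v}$ be the increase in $F_a$ when $v$ joins its predecessors. These *greedy* messages satisfy $z_a(A)\le F_a(A)$ [18], so their slacks are at least $\eta$.

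Put $B=17WU$. Then $|h_v|\le B$, and the constraints for $\{v\}$ and $V_a\setminus\{v\}$ give $|z_{a,v}|\le B$ for all feasible messages.

The *level* of $v$ is $y_v=(h_v+\sum_a z_{a,v})/w_v$. Thus

$$E(S)=\sum_{v\in S}w_vy_v+\sum_a(F_a-z_a)(S\cap V_a). \tag{2}$$

Let $c=8r2^r$ and $K=16c(\lceil\log_2W\rceil+2)$. Our potential is

$$\Phi(z)=K\sum_v w_v\psi(y_v)+\sum_a\ \sum_{\emptyset\ne A\subsetneq V_a}\beta(s_a(A)),$$

where $\psi(y)=|y|-\ln(1+|y|)$ and $\beta(s)=\eta/s-\ln s$. Both functions are convex, and

$$\psi'(y)=\frac{y}{1+|y|},\qquad \psi''(y)=\frac1{(1+|y|)^2},\qquad b(s):=-\beta'(s)=\frac1s+\frac\eta{s^2}.$$

We represent message changes by circulations in a graph on $V$ and one extra node $o$. Define

$$p_a(u,v)=\sum_{A\subseteq V_a:\ u\in A,\ v\notin A}b(s_a(A)).$$

- For each factor $a$ and each pair in its scope there is an edge $u\to v$, oriented arbitrarily. Sending $t$ units along it lowers $z_{a,u}$ and raises $z_{a,v}$ by $t$. Its gradient is $g_e=p_a(v,u)-p_a(u,v)$ and its length is $\ell_e=p_a(v,u)+p_a(u,v)$.
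- For each variable there is an edge $v\to o$, with $g_e=K\psi'(y_v)$ and $\ell_e=K/(1+|y_v|)$. In a circulation, its flow equals the change in $w_vy_v$.

This graph has $O(W)$ edges, and the derivative of $\Phi$ along a circulation $\chi$ is $g\cdot\chi$. Call feasible messages *centered* if $g\cdot\chi\ge-\epsilon\|\chi\|_\ell$ for every circulation, where $\epsilon=1/100$. The feasible region is bounded and $\Phi$ diverges at its boundary. Hence $\Phi$ has a minimizer $z^*$, and $z^*$ is centered.

Centered messages locate the bias at which each variable flips.

**Lemma 1.** *If the messages are centered, then for every variable $v$, with $D=1+|y_v|$,*

$$v\notin S_{y_v-D/2}\qquad\text{and}\qquad v\in S_{y_v+D/2}.$$

*Proof.* Give each edge cost $g_e+\epsilon\ell_e$ forwards and $-g_e+\epsilon\ell_e$ backwards. No cycle has negative cost. Let $\phi_v$ be the distance from $v$ to $o$. Then $|\phi_u-\phi_v-g_e|\le\epsilon\ell_e$ on every edge $e=u\to v$. It follows that

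$$K\frac{y_v-\epsilon}{1+|y_v|}\le\phi_v\le K\frac{y_v+\epsilon}{1+|y_v|},\qquad \phi_v-\phi_u\le2p_a(u,v), \tag{3}$$

the last inequality holding for all distinct $u,v\in V_a$.

Fix a variable $v_0$ with level $y$, and put $D=1+|y|$ and $\lambda=y-D/2$. Suppose that some minimizer $S$ of $E-\lambda w$ contains $v_0$. Set

$$y_1=y-D/4,\qquad t_0=K\frac{y_1+\epsilon}{1+|y_1|}.$$

The upper bound on $\phi_v$ in (3) increases with $y_v$. So $\phi_v>t_0$ implies $y_v>y_1=\lambda+D/4$. On $[y_1,y]$ the quantity $1+|\cdot|$ lies between $3D/4$ and $5D/4$, and therefore

$$\phi_{v_0}-t_0\ \ge\ K\Big(\frac D4\cdot\frac{16}{25D^2}-\frac\epsilon D-\frac{4\epsilon}{3D}\Big)\ \ge\ \frac K{8D}. \tag{4}$$

For $t\ge t_0$ let $Z_t=\{v\in S:\phi_v>t\}$. We show that these sets shrink too quickly for (4) to hold.

Let $\rho_a(u,v)$ be the least slack of a subset of $V_a$ containing $u$ but not $v$, attained by $A_{uv}$. Take a factor that meets $Z_t$. Let $u$ range over $(S\setminus Z_t)\cap V_a$ and $v$ over $Z_t\cap V_a$. Then

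$$(S\setminus Z_t)\cap V_a=(S\cap V_a)\cap\bigcup_u\bigcap_vA_{uv}.$$

A nonnegative submodular function is subadditive under both union and intersection. Hence

$$s_a((S\setminus Z_t)\cap V_a)-s_a(S\cap V_a)\le\sum_{u,v}\rho_a(u,v).$$

Removing $Z_t$ from $S$ cannot lower $E-\lambda w$. Since $s_a-\eta\le F_a-z_a\le s_a$, identity (2) gives

$$\frac D4w(Z_t)\le\sum_{v\in Z_t}w_v(y_v-\lambda)\le\sum_{a\text{ meeting }Z_t}\Big(\eta+\sum_{u,v}\rho_a(u,v)\Big).$$

The terms $\eta$ and the terms $\rho_a(u,v)<\eta$ total at most $r\eta\,w(Z_t)\le Dw(Z_t)/8$. Thus

$$\frac D8w(Z_t)\le\sum\rho_a(u,v), \tag{5}$$

where the sum is over triples $(a,u,v)$ with $u,v\in S\cap V_a$, $\phi_u\le t<\phi_v$ and $\rho_a(u,v)\ge\eta$.

For such a triple, $p_a(u,v)\le2^{r-2}\cdot2/\rho_a(u,v)$. By (3), $\rho_a(u,v)(\phi_v-\phi_u)\le2^r$. Now integrate (5) over $t\ge\tau$, for any $\tau\ge t_0$. Only triples with $v\in Z_\tau$ contribute. There are at most $r\,w(Z_\tau)$ of them, and each contributes at most $2^r$. So

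$$\int_\tau^\infty w(Z_t)\,dt\le\frac cD\,w(Z_\tau).$$

Since $w(Z_t)$ is nonincreasing, $w(Z_{\tau+2c/D})\le w(Z_\tau)/2$. Consequently $Z_t$ is empty at

$$t=t_0+\frac{2c}D(\lceil\log_2W\rceil+1)<t_0+\frac K{8D}.$$

By (4) this set contains $v_0$, a contradiction. So no minimizer at bias $y-D/2$ contains $v_0$.

For the other claim, complement all sets, negate $y$, $\phi$ and $\lambda$, and replace $s_a(A)$ by $s_a(V_a\setminus A)$. This preserves submodularity and (3), and preserves (2) up to an additive constant. The same argument shows that every minimizer at bias $y+D/2$ contains $v_0$. □

The functions $y\mapsto y\pm(1+|y|)/2$ are increasing. Lemma 1 and (1) therefore give, for centered messages,

$$y_v<-1\ \text{ if } v\in S_0,\qquad y_v>1\ \text{ if } v\notin S_0. \tag{6}$$

### 3.2. Recentering the Messages

Group the edges into *blocks*: one for the edges of each factor, and one for each edge $v\to o$.

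**Lemma 2.** *Send flows $f_e$ through the edges of a block, with $\sum_e\ell_e|f_e|\le\theta\le1/2$. Then the slacks of the block stay positive, and each of its values $g_e$ and $\ell_e$ changes by at most $2\theta\ell_e$.*

*Proof.* In a factor block, every edge affecting a slack $s$ has length at least $b(s)$. So $s$ changes by at most $\theta/b(s)\le\theta s$. Since $|b'|\le b^2$, the function $1/b$ is 1-Lipschitz. Hence $b(s)$ changes by at most $2\theta b(s)$. Sum this over the sets separating the ends of $e$.

In a variable block, put $D=1+|y_v|$. The level changes by at most $\theta D/K$. So the length changes by at most $2\theta\ell_e$. The gradient changes by at most $K(\theta D/K)(4/D^2)\le2\theta\ell_e$. □

We use Theorem A with $q=1/(300\kappa)$ and $\alpha=q/(4r^2)$. Each block stores its messages or its level. To *refresh* a block, we delete its edges, use the returned flows to bring these numbers up to date, and reinsert the edges with their exact gradients and lengths. To *recenter*, we call Step until it certifies, refreshing the blocks of all listed edges after each call. We rebuild the data structure, refreshing every block, after each $W$ operations. This preserves its amortized bound over long runs.

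**Lemma 3.** *Every Step that sends a circulation preserves feasibility and lowers $\Phi$ by at least $q\alpha/2=W^{-o(1)}$. When Step certifies, the messages are centered, and $S_0$ is the set of variables whose stored level is negative.*

*Proof.* Before each Step, all edges satisfy $\tilde\ell_e|f_e|\le\alpha$. Throughout the Step, Lemma 2 therefore applies to each block, measured from its last refresh, with $\theta=r^2\alpha=q/4$. So the messages stay feasible, $|g_e-\tilde g_e|\le(q/2)\tilde\ell_e$, and $\ell_e\ge\tilde\ell_e/2$.

If a circulation is sent, $\Phi$ changes by at most $-q\alpha+(q/2)\alpha$. If Step certifies, then every circulation satisfies

$$g\cdot\chi\ge-(\kappa q+q/2)\|\chi\|_{\tilde\ell}\ge-3\kappa q\|\chi\|_\ell=-\epsilon\|\chi\|_\ell.$$

Finally, the stored level $\tilde y_v$ satisfies $|y_v-\tilde y_v|\le\alpha/\tilde\ell_e\le1+|\tilde y_v|$. By (6), $|y_v|>1$, so $\tilde y_v$ has the sign of $y_v$. □

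Define the *gap* to be $\Phi(z)-\min\Phi\ge0$. By Lemma 3, the total time for recentering is $W^{o(1)}$ times the number of recenterings plus the total increase in the gap, provided the gap starts at zero.

### 3.3. Carrying Out the Updates

#### 3.3.1. Modifications to Unary Terms

We move $h_v$ to its target by *nudges*. Starting from centered messages, refresh the block of $v$ and put $D=1+|y_v|$. Move $h_v$ towards the target by $D/4$, or all the way if the target is closer. Then adjust the stored level, refresh the block again, and recenter. A nudge of size $D/4$ is *full*. Only the last nudge towards a target can fail to be full.

The next lemma connects running time to MAP changes.

**Lemma 4.** *A nudge raises the gap by at most $3K$. If it is full, and $y$ is the level of $v$ before it, then*

$$\int_{y-3D/4}^{y+3D/4}\frac{w(S_\lambda\triangle S'_\lambda)}{1+|\lambda|}\,d\lambda\ \ge\ \frac17,$$

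*where $S_\lambda$ and $S'_\lambda$ refer to the models before and after the nudge.*

*Proof.* Let $\delta$ be the change in $h_v$. Let $y^*$ be the level of $v$ at the old minimizer $z^*$, and put $D^*=1+|y^*|$.

By convexity, $\Phi(z)$ rises by at most $K\psi'(y+\delta/w_v)\delta$. The potential is jointly convex in $(h_v,z)$, and its derivatives in feasible message directions vanish at $z^*$. So $\min\Phi$ rises by at least $K\psi'(y^*)\delta$.

Let $\lambda_v=\inf\{\lambda:v\in S_\lambda\}$. Lemma 1, applied to $z$ and to $z^*$, gives $|\lambda_v-y|\le D/2$ and $|\lambda_v-y^*|\le D^*/2$. Hence $D/2\le1+|\lambda_v|\le3D^*/2$, and $D^*\ge D/3$. Within distance $D/2$ of $y$ we have $\psi''\le4/D^2$, and the analogous bound holds around $y^*$. Passing through $\lambda_v$,

$$|\psi'(y+\delta/w_v)-\psi'(y^*)|\le\frac4D+\frac2{D^*}\le\frac{10}D.$$

Since $|\delta|\le D/4$, the gap rises by at most $3K$.

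For the second claim put $\lambda_\pm=y\pm3D/4$. Monotonicity gives $S_{\lambda-|\delta|}\subseteq S'_\lambda\subseteq S_{\lambda+|\delta|}$. So by Lemma 1, in both models the smallest minimizer omits $v$ at bias $\lambda_-$ and contains $v$ at bias $\lambda_+$.

Let $H(\lambda)$ be the new minimum of $E-\lambda w$ minus the old one. Then $H(\lambda_-)=0$ and $H(\lambda_+)=\delta$. The function $H$ is continuous and piecewise linear, with slope $w(S_\lambda)-w(S'_\lambda)$. Therefore

$$\int_{\lambda_-}^{\lambda_+}w(S_\lambda\triangle S'_\lambda)\,d\lambda\ge|\delta|=D/4.$$

On this interval $1+|\lambda|\le7D/4$, which finishes the proof. □

#### 3.3.2. Modifications to Structure

For a structural update, we first raise $h_v$ by $3BW$ for each $v\in P$, using nudges. Every $v\in P$ now has level at least $B$, whatever the factors and feasible messages are.

Next we delete the old factors and then insert the new ones, one at a time. A new factor receives greedy messages for an order that puts $V_a\setminus P$ first, so its messages outside $P$ are zero. With each deletion or insertion we update and refresh the affected blocks, and recenter. Finally we restore the unary terms of $P$ by nudges.

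**Lemma 5.** *Each of these deletions and insertions raises the gap by $O(K)$.*

*Proof.* Let $\Phi_+$ and $\Phi_-$ be the potentials with and without factor $a$. Let $z$ be any feasible messages for the other factors. By the mean value theorem and $z_a(V_a)=F_a(V_a)$,

$$\Phi_+(z,z_a)-\Phi_-(z)-KF_a(V_a)=-K\sum_{v\in V_a}(1-\psi'(\bar y_v))z_{a,v}+\sum_A\beta(s_a(A)), \tag{7}$$

where $\bar y_v$ lies between the levels of $v$ with and without the factor.

For $v\in P$ we have $\bar y_v\ge B$, so $|(1-\psi'(\bar y_v))z_{a,v}|\le1$. For $v\notin P$ we have $F_a(\{v\})=0$, so $z_{a,v}<\eta$ and $(1-\psi'(\bar y_v))z_{a,v}\le2\eta$. Slacks are $O(B)$, so $\beta(s_a(A))\ge-O(\log W)$. Thus (7) is at least $-O(K)$ for all feasible $z_a$.

For the greedy messages, the terms with $v\notin P$ vanish and all slacks are at least $\eta$. In that case (7) is also at most $O(K)$.

Minimizing over the messages, these two bounds give

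$$|\min\Phi_+-\min\Phi_--KF_a(V_a)|=O(K).$$

Combine this with the upper bound on (7) for an insertion, and with the lower bound for a deletion. □

#### 3.3.3. Total Running Time

*Proof of Theorem 1.* Start with the unary terms alone. There are no nonzero circulations, so this state is centered, and its gap is zero. Insert all factors by one structural update with $P=V$. It has size $O(W)$ and change count at most $2W$. We restart in this way after every $W$ updates. These initializations add $O(W+L)$ to the total size and to each $R_\lambda$.

All levels have absolute value at most $5BW$. So the intervals in Lemma 4 lie in $[-\Lambda,\Lambda]$, where $\Lambda=11BW$. Let $\mu$ have density proportional to $1/(1+|\lambda|)$ on this interval. Its normalizing constant is $O(\log W)$.

Fix $\lambda$. During a unary update $S_\lambda$ moves monotonically, so the quantities $w(S_\lambda\triangle S'_\lambda)$ of its nudges sum to $m_\lambda$. During a structural update the set shrinks under the first series of nudges and grows under the second, and it always contains $S^P_\lambda$. So the sum is at most $m_\lambda$. By Lemma 4, the total number of nudges, deletions and insertions is

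$$O\Big(\big(W+L+\textstyle\int R_\lambda\,d\mu\big)\log W\Big).$$

Each causes one recentering and $O(1)$ other operations on the data structure. Each raises the gap by $O(K)=O(\log W)$. Lemma 3 now gives the stated time.

It remains to check the bounds required by Theorem A. Every update has size and change count $O(W)$. So between restarts, inductively, the gap stays below $W^{O(1)}$. Greedy messages show that $\min\Phi\le W^{O(1)}$, and every term of $\Phi$ is at least $-O(\log W)$. Hence every slack is at least $W^{-O(1)}$. Slacks and absolute levels are also at most $W^{O(1)}$, so gradients and lengths stay in the permitted range.

After each update, we inspect the variables refreshed during it and read their values as in Lemma 3. We then adjust $E(S_0)$ for the edited terms, and in time $O(w_v)$ for each variable $v$ that changed. Those variables have total weight at most $m_0$. By (1), and the same argument for the clamped models, $m_\lambda=m_0$ on $[-2,2]$. This interval has $\mu$-measure $\Omega(1/\log W)$, so this work is within the bound. □

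### 3.4. Why the Bias Is Needed

One might hope to replace $\max_\lambda R_\lambda$ by $R_0$. A reduction in the style of [10, 11] rules this out, conditionally. The Orthogonal Vectors conjecture concerns two sets of $N$ vectors in $\{0,1\}^k$. It states that for no $\varepsilon>0$ can one decide in time $N^{2-\varepsilon}\mathrm{poly}(k)$ whether some vector of the first set is orthogonal to some vector of the second.

**Theorem 2.** *Under this conjecture, no algorithm maintains $S_0$ in total time $O((W+L+R_0)^{2-\varepsilon})$ for any $\varepsilon>0$. This holds even for pairwise models of bounded degree with only unary updates.*

*Proof.* Create a node $s$, a node for each vector $x$ of the first set, and a node for each coordinate $j$. Add arcs $s\to x$ of capacity 1, and arcs $x\to j$ of capacity $N$ whenever $x_j=1$. To bound the degrees, replace each node by a path of copies, one per incident arc, joined in both directions by arcs of capacity $N$. One copy carries the node's unary term, initially zero.

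For each vector $x'$ of the second set, set $h_j=Nx'_j$ for all $j$. Then set $h_s=-N$, inspect $S_0$, and reset $h_s=0$. While $h_s=0$ all terms are nonnegative, so $S_0=\emptyset$. When $h_s=-N$, the max-flow min-cut theorem says that $S_0=\emptyset$ exactly when $N$ units can flow from $s$ to the coordinates in the support of $x'$. This happens exactly when no $x$ is orthogonal to $x'$.

Stop at the first nonempty $S_0$. Then $W$, $L$ and $R_0$ are all $O(Nk)$. □

## 4. APPLICATIONS TO GRAPH CUTS

To apply Theorem 1 we only have to count MAP changes at an arbitrary fixed bias. We do this for monotone updates and for noisy models.

### 4.1. Monotone Evidence and Growing Models

In an *arrival*, a variable $v$ that belongs to no factor receives any unary term, together with new factors that vanish when $v$ is 0. Each variable arrives at most once.

**Theorem 3.** *Under the assumptions of Theorem 1, suppose that each modification either lowers a unary term or is an arrival. Then the total time is $(W+L)W^{o(1)}$. The same holds if each modification raises a unary term.*

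*Proof.* Fix $\lambda$. Lowering a unary term can only enlarge $S_\lambda$. Perform an arrival as a unary update followed by a structural update with $P=\{v\}$. Since $v$ was isolated, no other variable leaves the minimizer during the unary update or the clamping. Releasing the clamp can only enlarge it. So each variable leaves at most twice and enters at most three times, and $R_\lambda\le5W$. If unary terms only rise, then $S_\lambda$ only shrinks, and $R_\lambda\le W$. □

In particular, take a directed network with $n$ nodes, $M$ arcs and polynomially bounded integer capacities. Suppose it undergoes $T$ online changes, each raising a source capacity or lowering a sink capacity. With $w_v=\max(1,\deg v)$, we maintain an exact minimum cut in total time $(n+M+T)(n+M)^{o(1)}$.

**Corollary.** *Suppose the servers of a bipartite graph are given and the clients arrive online with their edges. If the final graph has $N$ vertices and $M$ edges, the exact maximum matching size can be reported after every arrival, deterministically, in total time $(N+M)^{1+o(1)}$.*

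*Proof.* Give each server one variable with unary term $+1$. When a client arrives, process its edges in turn. For an edge to server $s$, first create a variable for $s$ with an arc to the previous variable of $s$. Then create a variable for the client, with arcs to this new server variable and to the client's previous variable, if any. New variables have unary term zero, and all arcs have capacity 1. Finally lower the unary term of the client's last variable to $-1$. Clients without edges are ignored.

Every arc is inserted together with its tail, so these creations are arrivals. Every variable lies in at most three factors.

Attach a unit source arc to each variable with term $-1$, and a unit sink arc to each variable with term $+1$. Integral flows in this network correspond to matchings. So the maximum matching size is $E(S_0)$ plus the number of source arcs. Apply Theorem 3 with $w_v=3$ and a pool of initially isolated variables. Whenever the pool runs out, restart with twice as many variables. □

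### 4.2. Models with Noisy Unary Terms

Let every variable lie in at most $\Delta$ factors, and put $w_v=\Delta$, so that $W=\Delta n$. Fix a precision $\gamma$ such that $1/\gamma$ is an integer with $W\le1/\gamma\le W^{O(1)}$.

An adversary chooses a binary submodular model of bounded arity and a sequence of $T$ edits. Each edit resets one unary term, inserts one factor, or deletes one factor. All terms and table entries are multiples of $\gamma$ in $[-1,1]$.

Independently of these choices, we draw independent Gaussians $\xi_v$ with mean zero and standard deviation $0<\sigma\le1$. Each is rounded to the nearest multiple $\tilde\xi_v$ of $\gamma$ in $[-W,W]$, and is added to the unary term of $v$ for the whole run. The task is to maintain the exact MAP configuration of the noisy model.

**Theorem 4.** *In this setting, the expected total time is*

$$\big(W+T\Delta^2\sqrt n/\sigma\big)W^{o(1)}.$$

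*Conversely, for large $n$ and $n^{-1/2}\le\sigma\le1$, there is a pairwise instance with $\Delta=O(1+\sigma\sqrt{\log n})$ in which every edit changes $\Omega(\sqrt n/\sigma)$ MAP variables in expectation.*

The count in the upper bound adapts a Gaussian argument from the study of random-field Ising models [19, 20].

*Proof.* Scale the energies by $1/\gamma$ to apply Theorem 1. Since $\mu$ does not depend on the noise, it suffices to prove $\mathbb E\,m_\lambda=O(\Delta^2\sqrt n/\sigma)$ for every edit and every $\lambda$. We do so in the unscaled units.

Let $P$ be the edited variable or the scope of the edited factor. Fix the model either before or after the edit. For $i\in\{0,1\}$, let $S^i\subseteq V\setminus P$ be the smallest minimizer at bias $\lambda$ when all of $P$ is clamped to $i$. By monotonicity, $S^0\subseteq S_\lambda\setminus P\subseteq S^1$, whatever the unary terms on $P$ are. So $m_\lambda$ is at most the sum of $\Delta(r+|S^1|-|S^0|)$ over the two models.

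First use the unrounded noise. Let $G^i(\xi)$ be the corresponding minimum, omitting the unary and bias terms of $P$. At most $r\Delta$ factors meet $P$, so $|G^1-G^0|\le2r\Delta$. Each $G^i$ is Lipschitz, and $\partial G^i/\partial\xi_u=\mathbf 1[u\in S^i]$ almost everywhere. Gaussian integration by parts gives

$$\mathbb E\big[|S^1|-|S^0|\big]=\frac1{\sigma^2}\,\mathbb E\Big[(G^1-G^0)\sum_{u\notin P}\xi_u\Big]\le\frac{2r\Delta\sqrt n}\sigma.$$

Now consider rounding. The event that some $|\xi_u|$ exceeds $W$ contributes $O(1)$ to the expectation. Outside it, monotonicity gives

$$|S^1(\tilde\xi)|-|S^0(\tilde\xi)|\le|S^1(\xi-\gamma\mathbf 1)|-|S^0(\xi+\gamma\mathbf 1)|,$$

and the right side is always nonnegative. The total variation distance between $\xi$ and $\xi\pm\gamma\mathbf 1$ is at most $\gamma\sqrt n/\sigma$. Each shift thus changes an expectation by at most $n\gamma\sqrt n/\sigma\le\sqrt n/\sigma$. This proves the upper bound.

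For the lower bound, take a bounded-degree expander in which every set of $j\le n/2$ vertices has at least $c_0j$ boundary edges, for a constant $c_0>0$. On each edge place $\lceil(3+4\sigma\sqrt{\ln n})/c_0\rceil$ copies of the factor that charges 1 when its ends disagree. The adversary's unary terms are zero, except for one that alternates between $+1$ and $-1$.

With probability at least $1-2n^{-7}$, all $|\xi_u|\le4\sigma\sqrt{\ln n}$. Then any nonconstant configuration is improved by flipping its smaller side, so the MAP configuration is $\emptyset$ or $V$. With probability $\Omega(1/(\sigma\sqrt n))$ we also have $|\sum_u\xi_u|<1/2$, and hence $|\sum_u\tilde\xi_u|<1$. In that case the alternating term determines the sign of $E(V)$, and every edit flips all $n$ variables. □

For $\Delta=n^{o(1)}$, the expected amortized time is thus $n^{1/2+o(1)}/\sigma$, and no algorithm that stores the configuration explicitly can beat this on all such instances by a polynomial factor. Without noise, the same example has bounded degree and changes all $n$ variables at every edit.
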